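# A Short Analysis of Dynamic DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic DP-SGD (Du et al., 2021) changes its clipping threshold and noise power during training. Its privacy accounting rests on an extended central limit theorem (CLT) for Gaussian differential privacy, which is derived from a general CLT for trade-off functions. In this paper, we prove the extended CLT directly from Taylor's formula. We write the likelihood ratio as a product and replace its factors, one at a time, by lognormal factors with the same mean and variance. The proof invokes no limit theorem and gives an explicit error bound for every schedule and every number of steps. For a fixed budget and a vanishing sampling rate, the bound tends to zero exactly when the claimed limit is true. We also give a brief proof of the accompanying utility guarantee.

## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) protects training records by clipping their gradients and adding Gaussian noise (Abadi et al., 2016). Du et al. (2021) let both the threshold and the noise vary over time. Calibrating such a schedule requires a formula for the total cost of many unequal steps.

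Their paper calls two results "Theorem 1". One is the extended CLT that supplies this formula, displayed there as Corollary 1. The other is a utility guarantee. The mathematical difficulty lies in the CLT. Its proof goes through a theorem of Bu et al. (2020) with four conditions on six integral functionals, and the proof of that theorem is in turn referred to the Berry–Esseen analysis of Dong et al. (2019).

We prove both results from the definitions. Our contributions are as follows.

- We derive the extended CLT from one elementary inequality for products of independent random variables. The argument needs no Gaussian approximation of the privacy loss, no characteristic functions and no weak convergence.
- We determine when the extended CLT holds. The original statement places no condition on the per-step costs, although one is needed. Our bound covers all bounded schedules, and the condition under which it vanishes is also necessary.
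- We prove the utility guarantee by a condensed form of the usual descent argument, restoring a dimension factor that is missing from the original.

## 2 Gaussian Differential Privacy and Dynamic DP-SGD

Consider testing a distribution $\mathbb P$ against a distribution $\mathbb Q$ with likelihood ratio $Y=d\mathbb Q/d\mathbb P>0$. Expectations are taken under $\mathbb P$, so $\mathbb EY=1$. A test is a random variable $\phi$ with values in $[0,1]$.

**Definition 1** (Dong et al., 2019). The *trade-off function* of the pair is
$$
f_Y(\alpha)=\inf\{\mathbb E[Y(1-\phi)]:\ \mathbb E\phi\le\alpha\},\qquad 0\le\alpha\le1 .
$$
The *tensor product* of trade-off functions is the trade-off function of the product distributions. Thus $f_Y\otimes f_{Y'}=f_{YY'}$ for independent $Y,Y'$.

For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$, the likelihood ratio and its moments are
$$
\Lambda_\mu=e^{\mu Z-\mu^2/2},\quad Z\sim\mathcal N(0,1),\qquad \mathbb E\Lambda_\mu^k=e^{k(k-1)\mu^2/2}. \tag{1}
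$$
The trade-off function is $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, where $\Phi$ is the standard normal distribution function. A mechanism is $G_\mu$-DP if its outputs on any two neighboring datasets have trade-off function at least $G_\mu$. We write $\mathrm{Id}(\alpha)=1-\alpha$.

Dynamic DP-SGD minimizes $L(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,x_i)$ over $\mathbb R^d$, starting from a fixed $\theta_1$. At step $t$, each record enters a batch $X_t$ independently with probability $p$. Put $g_x=\nabla\ell(\theta_t,x)$ and $\mathrm{CL}(g;C)=g\min(1,C/\|g\|)$. The update is
$$
g_t=\frac1{pN}\sum_{x\in X_t}\mathrm{CL}(g_x;C_t),\qquad
\theta_{t+1}=\theta_t-\eta\Big(g_t+\frac{\sigma_t}{pN}\,\xi_t\Big), \tag{2}
$$
with fresh noise $\xi_t\sim\mathcal N(0,I_d)$ and predefined $C_t,\sigma_t>0$. Before subsampling, step $t$ is $G_{\mu_t}$-DP with $\mu_t=C_t/\sigma_t$.

Suppose $T$ mechanisms are run on independent batches of this kind, and the $t$-th is $G_{\mu_t}$-DP given the earlier outputs. By the subsampling and composition theorems (Dong et al., 2019; Bu et al., 2020), the trade-off function for testing a dataset against the same dataset with one record added is at least
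$$
F=\bigotimes_{t=1}^T\big(p\,G_{\mu_t}+(1-p)\,\mathrm{Id}\big). \tag{3}
$$
As in Du et al., this fact is background. The extended CLT is a statement about the function $F$.

**Motivation.** The usual proofs take the logarithm of the likelihood ratio so that a CLT for sums applies. They must then estimate the moments of the logarithm, or expand it, and convert the limit law back into a trade-off function. Before the logarithm is taken, however, the two relevant moments are exact: each factor has mean $1$ and variance $p^2(e^{\mu_t^2}-1)$. We therefore work with the product itself.

## 3 Privacy Analysis

### 3.1 The Extended CLT

For a random variable $R$, define
$$
m(R)=\mathbb E\min\big(|R-1|^2,\ |R-1|^3\big).
$$
Let $R_t=1-p+p\Lambda_{\mu_t}$, with an independent normal variable for each $t$, and set
$$
\mu_{\rm tot}=p\sqrt{\sum_{t=1}^T\big(e^{\mu_t^2}-1\big)},\qquad \lambda=\sum_{t=1}^Tm(R_t).
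$$
The following theorem is proved in Appendix A.3.

**Theorem 1.** *For every $T\ge1$, $p\in(0,1]$ and $\mu_1,\dots,\mu_T\ge0$,*
$$
\|F-G_{\mu_{\rm tot}}\|_\infty\le7\lambda^{1/3}
\qquad\text{and}\qquad
\lambda\le2p^3\sum_{t=1}^Te^{3\mu_t^2}. \tag{4}
$$
*In particular, if $p\sqrt T$ and $\max_t\mu_t$ stay bounded as $T\to\infty$, then $\|F-G_{\mu_{\rm tot}}\|_\infty=O(T^{-1/6})$.*

The last assertion is the extended CLT. It applies to the schedules $\mu_t=\rho^{t/T}\mu_0$ of Du et al. Indeed, when $\rho\ge1$, $\mu_{\rm tot}$ and $p\sqrt T$ are fixed, the inequality $e^{\mu_0^2}-1\le\mu_{\rm tot}^2/(p^2T)$ bounds every $\mu_t$.

**Remark on unbounded schedules.** The limit cannot hold for all schedules. Choose $\mu_1$ with $p^2(e^{\mu_1^2}-1)=1$, and let the other $\mu_t$ be zero. Then $\mu_{\rm tot}=1$, while $\|F-\mathrm{Id}\|_\infty\le p\to0$. The next result shows that Theorem 1 covers every case with a finite limiting budget in which the conclusion is true. It is proved in Appendix A.5 and is not used elsewhere.

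**Proposition 1.** *Suppose $p\to0$ and $\mu_{\rm tot}\to\mu<\infty$. Then $F\to G_\mu$ pointwise on $[0,1]$ if and only if $\lambda\to0$.*

### 3.2 The Replacement Method

Theorem 1 follows from a comparison of two products, proved in Appendix A.2.

**Lemma 1.** *Let $R_1,\dots,R_T,S_1,\dots,S_T$ be any independent positive random variables with mean one and $\operatorname{Var}R_t=\operatorname{Var}S_t<\infty$. Then*
$$
\|f_{R_1\cdots R_T}-f_{S_1\cdots S_T}\|_\infty\le3\gamma^{1/3},
\qquad \gamma=\sum_{t=1}^T\big(m(R_t)+m(S_t)\big).
$$

The proof is a multiplicative form of the replacement argument of Lindeberg (1922). The function $f_Y$ is determined by the numbers $\mathbb E|Y-c|$ for $c>0$, and we smooth $|x-c|$ by rotating $c$ slightly off the real axis. The errors from smoothing and from replacing a factor are then proportional to products of mean one, so they are bounded uniformly in $c$.

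We apply the lemma with lognormal $S_t$. Their product is exactly a Gaussian likelihood ratio, so no limit has to be identified.

**Remark on the error bound.** The elementary argument gives a slower rate than Berry–Esseen methods do. We do not propose (4) as a numerical accountant. Like the original CLT, it does not assert exact $G_{\mu_{\rm tot}}$-DP at finite $T$.

## 4 Utility Analysis

As in Du et al., assume that $\|g_x\|\le G$ and that $L$ is $Q$-smooth:
$$
L(\theta')\le L(\theta)+\langle\nabla L(\theta),\theta'-\theta\rangle+\tfrac Q2\|\theta'-\theta\|^2 .
$$
Let $P_t(C_t)$ be the fraction of records with $\|g_x\|>C_t$ at step $t$.

Given a budget $\bar\mu$, Du et al. scale the noise powers by a common factor so that
$$
2p^2\sum_{t=1}^T\mu_t^2=\bar\mu^2, \tag{5}
$$
and they require $\mu_t\le1$. Since $e^x-1\le2x$ on $[0,1]$, this ensures $\mu_{\rm tot}\le\bar\mu$. The following theorem is proved in Appendix A.4.

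**Theorem 2.** *The iterates (2) satisfy*
$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le{}&
\frac{\mathbb E[L(\theta_1)-L(\theta_{T+1})]}{\eta T}
+\frac{Q\eta}{2T}\sum_{t=1}^T\mathbb E\|g_t\|^2\\
&+\underbrace{\frac GT\sum_{t=1}^T\mathbb E\big[\|\nabla L(\theta_t)\|P_t(C_t)\big]}_{\rm bias}
+\frac{Q\eta\, d}{2p^2N^2T}\sum_{t=1}^T\sigma_t^2 .
\end{aligned} \tag{6}
$$
*Suppose also that (5) holds, that $C_t$, $\mu_t$ and $\sigma_t/\sigma_s$ are $O(1)$ uniformly in $s,t$, and that $\Delta=L(\theta_1)-\inf L$ is finite. If $\eta=1/(N\bar\mu)$ and $\eta T=N\bar\mu$, then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta_t)\|^2\le O\Big(\frac{\Delta+Qd}{N\bar\mu}\Big)+{\rm bias}. \tag{7}
$$

**Remark on the assumptions.** The original statement assumes $C_t=\Theta(1)$ and $\sigma_t=\Theta(1)$, which implies our three $O(1)$ conditions. Its proof instead takes the noise powers to be $\Theta(1)$ before the common scaling. Together with the requirement $\mu_t\le1$, that reading implies our conditions too. The original proof also assumes that $L$ is bounded below.

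**Remark on the dimension.** The original inequality omits $d=\mathbb E\|\xi_t\|^2$ from the last term of (6). It agrees with (6) if $d=1$, or if noise power means the total variance over all coordinates. Otherwise the factor is needed. Take $\ell(\theta,x)=\sqrt{1+\|\theta\|^2}$, $Q=G=T=1$ and $\theta_1=0$, and put $b=\eta\sigma_1/(pN)$. The left side of (6) is zero. Without the factor $d$, the right side would be
$$
\frac1\eta\Big(1-\mathbb E\sqrt{1+b^2\|\xi_1\|^2}+\frac{b^2}2\Big)=\frac{(1-d)b^2+O(b^4)}{2\eta},
$$
which is negative for $d\ge2$ and small $\eta$. For fixed $d$, (7) is the original rate.

## 5 Related Work

**Privacy CLTs.** Sommer et al. (2019) prove a CLT for privacy loss variables, and Dong et al. (2019) prove one for trade-off functions. Bu et al. (2020) treat Poisson subsampling with constant $\mu_t$, and Du et al. (2021) extend the formula to varying $\mu_t$. Gaussian limits of products of likelihood ratios are classical in statistics (Le Cam, 1986), and Pandey et al. (2025) use that theory to describe limits of composed trade-off functions. Tran et al. (2026) allow fully adaptive parameters by means of a martingale Berry–Esseen theorem.

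The simplest earlier argument we know is that of Ertan and van Dijk (2026, Appendix B.3), given for the analogous limit under random allocation. Like ours, it works with the law of the likelihood ratio under the null hypothesis alone. It applies the Lindeberg–Feller theorem to the centered factors, transfers the limit to the log-likelihood ratio by a second-order expansion, and then passes to integrals of quantile functions. Lemma 1 replaces these three stages by one replacement argument, of the kind otherwise needed to prove the Lindeberg–Feller theorem itself.

**Ingredients.** The replacement method is due to Lindeberg (1922), and Proposition 1 is an analogue of Feller's converse to Lindeberg's theorem. Formula (8) below is the Neyman–Pearson lemma in dual form, familiar from the correspondence between trade-off functions and privacy profiles (Dong et al., 2019; Zhu et al., 2021). Comparing a product with a lognormal variable through the moments of its factors also has a precedent in option pricing (Leisen and Reimer, 1996). Our contribution is to combine these ideas, through a smoothing that is uniform in the threshold, into a direct proof of the privacy CLT.

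**Clipped SGD.** Chen et al. (2020) and Koloskova et al. (2023), among others, analyze clipping bias by descent arguments. Our proof of Theorem 2 follows the same strategy as that of Du et al., and we claim no new method there. It shortens the bias calculation and supplies the bound on $\mathbb E\|g_t\|^2$ that the rate requires.

## 6 Conclusions

The extended CLT for dynamic DP-SGD follows from matching two moments in each factor of the likelihood ratio and bounding one third derivative. The resulting estimate holds at every finite horizon and yields the limit under a necessary and sufficient condition. Together with the descent inequality, it gives an elementary account of both guarantees of the algorithm.

## A Appendix

### A.1 Preliminaries on Trade-off Functions

For positive $Y$ with mean one,
$$
f_Y(\alpha)=\sup_{c>0}\big\{\mathbb E\min(Y,c)-c\alpha\big\}. \tag{8}
$$
Indeed, every test satisfies $Y(1-\phi)+c\phi\ge\min(Y,c)$, which gives "$\ge$". This pointwise inequality is an equality if $\phi=1$ on $\{Y>c\}$ and $\phi=0$ on $\{Y<c\}$. For $0<\alpha<1$, take $c$ to be a $(1-\alpha)$-quantile of $Y$, and choose $\phi$ on $\{Y=c\}$ so that $\mathbb E\phi=\alpha$. This gives "$\le$". For $\alpha=0$ and $\alpha=1$, let $c\to\infty$ and $c\to0$, respectively.

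Increasing a test can only decrease $\mathbb E[Y(1-\phi)]$, so Definition 1 may be restricted to tests with $\mathbb E\phi=\alpha$. Linearity then gives $f_{1-p+pY}=(1-p)\mathrm{Id}+pf_Y$. With the $R_t$ of Section 3.1, we obtain
$$
F=f_{R_1\cdots R_T}. \tag{9}
$$

### A.2 Proof of Lemma 1

The cases $\gamma=0$ and $\gamma\ge1$ are trivial. Otherwise put $s=\gamma^{1/3}=\sin\omega$ with $0<\omega<\pi/2$. Fix $c>0$, and for $x>0$ define
$$
h(x)=|x-ce^{i\omega}|=|xe^{-i\omega}-c| .
$$
The imaginary parts in these two expressions give $h\ge cs$ and $h\ge xs$. We also have $|e^{-i\omega}-1|\le\omega\le2s$, $|h'|\le1$ and $h''=c^2s^2/h^3$. Therefore
$$
\big|h(x)-|x-c|\big|\le2sx,\qquad
|h'''(x)|=\frac{3c^2s^2|h'(x)|}{h(x)^4}\le\frac3{s^2x^2}. \tag{10}
$$

For $w,r>0$, Taylor's formula for $r\mapsto h(wr)$ at $r=1$ now yields
$$
\begin{aligned}
&\big|h(wr)-h(w)-wh'(w)(r-1)-\tfrac12w^2h''(w)(r-1)^2\big|\\
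&\qquad\le\frac{3w}{2s^2}\left|\int_1^r\Big(\frac ru-1\Big)^2du\right|
\le\frac{3w}{2s^2}\min\big(|r-1|^2,|r-1|^3\big).
\end{aligned} \tag{11}
$$
The cubic bound holds because $r/u$ lies between $1$ and $r$. The quadratic bound is needed only for $r>2$, where the integrand is at most $(r-1)^2/u^2$.

Let $W_t=R_1\cdots R_{t-1}S_{t+1}\cdots S_T$. It has mean one and is independent of $R_t$ and $S_t$. Apply (11) with $w=W_t$, once with $r=R_t$ and once with $r=S_t$. Given $W_t$, the two Taylor polynomials have the same expectation. Hence
$$
|\mathbb Eh(W_tR_t)-\mathbb Eh(W_tS_t)|\le\frac3{2s^2}\big(m(R_t)+m(S_t)\big).
$$
Since $W_tR_t=W_{t+1}S_{t+1}$, these differences telescope. For $Y=\prod_tR_t$ and $Y'=\prod_tS_t$, we get $|\mathbb Eh(Y)-\mathbb Eh(Y')|\le3\gamma/(2s^2)$.

Finally, use $2\min(x,c)=x+c-|x-c|$, the first bound in (10), and $\mathbb EY=\mathbb EY'=1$:
$$
|\mathbb E\min(Y,c)-\mathbb E\min(Y',c)|\le2s+\frac{3\gamma}{4s^2}\le3\gamma^{1/3}.
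$$
This holds for every $c>0$, so (8) completes the proof. ∎

### A.3 Proof of Theorem 1

The bound on $\lambda$ follows from $|R_t-1|^3\le p^3(1+\Lambda_{\mu_t}^3)$ and (1). For the main bound we may assume $0<\lambda\le7^{-3}$, as the other cases are trivial.

Let $v_t=\operatorname{Var}R_t=p^2(e^{\mu_t^2}-1)$, so that $\sum_tv_t=\mu_{\rm tot}^2$. Splitting at $|R_t-1|=1$ and using Jensen's inequality gives $v_t\le m(R_t)+m(R_t)^{2/3}\le2m(R_t)^{2/3}$. Thus
$$
v_t\le\tfrac1{20},\qquad \sum_tv_t^{3/2}\le3\lambda .
$$

Take independent $S_t$ distributed as $\Lambda_{\nu_t}$, where $\nu_t^2=\log(1+v_t)$. By (1), $S_t$ has mean one and variance $v_t$, and
$$
\mathbb E(S_t-1)^4=3v_t^2+16v_t^3+15v_t^4+6v_t^5+v_t^6\le4v_t^2 .
$$
The Cauchy–Schwarz inequality gives $m(S_t)\le\mathbb E|S_t-1|^3\le2v_t^{3/2}$, so $\gamma\le7\lambda$. The product $\prod_tS_t$ is distributed as $\Lambda_\nu$ with $\nu^2=\sum_t\nu_t^2$. By (9) and Lemma 1,
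$$
\|F-G_\nu\|_\infty\le3(7\lambda)^{1/3}\le6\lambda^{1/3}.
$$

It remains to replace $\nu$ by $\mu_{\rm tot}$. From $0\le v-\log(1+v)\le v^2/2$ and $\sqrt{v_t}\le\mu_{\rm tot}$,
$$
0\le\mu_{\rm tot}-\nu\le\frac{\mu_{\rm tot}^2-\nu^2}{\mu_{\rm tot}}\le\frac12\sum_tv_t^{3/2}\le\frac32\lambda .
$$
Since $\Phi'\le1/2$, we have $\|G_\nu-G_{\mu_{\rm tot}}\|_\infty\le\lambda\le\lambda^{1/3}$. This proves (4). If $p\sqrt T$ and the $\mu_t$ are bounded, then $\lambda=O(p^3T)=O(T^{-1/2})$, which gives the last assertion. ∎

### A.4 Proof of Theorem 2

Write $\mathbb E_t$ for expectation given $\theta_t$. Then $\mathbb E_tg_t$ is the average of the $N$ clipped gradients. Clipping moves a fraction $P_t(C_t)$ of the gradients, each by at most $G$, so $\|\mathbb E_tg_t-\nabla L(\theta_t)\|\le GP_t(C_t)$. The noise is centered and independent of $g_t$, so smoothness gives
$$
\mathbb E_tL(\theta_{t+1})\le L(\theta_t)-\eta\|\nabla L(\theta_t)\|^2+\eta G\|\nabla L(\theta_t)\|P_t(C_t)
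+\frac{Q\eta^2}2\Big(\mathbb E_t\|g_t\|^2+\frac{d\sigma_t^2}{p^2N^2}\Big).
$$
Taking expectations, summing over $t$ and dividing by $\eta T$ proves (6).

For (7), we have $T=(N\bar\mu)^2$, so (5) reads $(pN)^{-2}=\frac2T\sum_s\mu_s^2=O(1)$. Using the independent sampling of records for the first bound below,
$$
\mathbb E_t\|g_t\|^2\le C_t^2\Big(1+\frac1{pN}\Big)=O(1),\qquad
\frac{\sigma_t^2}{p^2N^2}=\frac2T\sum_sC_s^2\,\frac{\sigma_t^2}{\sigma_s^2}=O(1).
$$
Substituting these bounds and $1/(\eta T)=\eta=1/(N\bar\mu)$ into (6) gives (7). ∎

### A.5 Proof of Proposition 1

Sufficiency follows from Theorem 1. Conversely, suppose $F\to G_\mu$ pointwise. The convergence is uniform, because the functions are monotone and $G_\mu$ is continuous on $[0,1]$.

Let $Y=\prod_tR_t$. Formula (8) and the test $\mathbf 1\{Y>c\}$ show that $\mathbb E\min(Y,c)=\min_\alpha\{F(\alpha)+c\alpha\}$, and the same identity holds for $\Lambda_\mu$ and $G_\mu$. Hence $\mathbb E\min(Y,c)\to\mathbb E\min(\Lambda_\mu,c)$ for every $c>0$. We have
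$$
\sqrt x=\frac14\int_0^\infty\min(x,c)\,c^{-3/2}\,dc
\qquad\text{and}\qquad
\mathbb E\min(Y,c)\le\min(1,c),
$$
so dominated convergence gives $\mathbb E\sqrt Y\to\mathbb E\sqrt{\Lambda_\mu}=e^{-\mu^2/8}$.

Put $a_t=1-\mathbb E\sqrt{R_t}=\frac12\mathbb E(\sqrt{R_t}-1)^2$. Since $R_t\ge1-p$, we have $0\le a_t\le p\to0$. Thus $\prod_t(1-a_t)\to e^{-\mu^2/8}$ implies $8\sum_ta_t\to\mu^2$. With $\psi(r)=1-4/(1+\sqrt r)^2$, this says
$$
\sum_t\mathbb E\big[(R_t-1)^2\psi(R_t)\big]=\mu_{\rm tot}^2-8\sum_ta_t\longrightarrow0 .
$$
The function $\psi$ is increasing and concave, with $\psi(1)=0$ and $\psi(2)>1/4$. Considering $r\ge1$ and $1-p\le r<1$ separately, we find
$$
\min(1,|r-1|)\le4\psi(r)+p+4|\psi(1-p)|\qquad\text{for all }r\ge1-p .
$$
Set $r=R_t$, multiply by $(R_t-1)^2$, take expectations and sum over $t$:
$$
\lambda\le4\Big(\mu_{\rm tot}^2-8\sum_ta_t\Big)+\big(p+4|\psi(1-p)|\big)\mu_{\rm tot}^2\longrightarrow0 .\qquad ∎
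$$
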